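\documentclass[a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\mean}{mean}

\title{The waveguide eigenvalue problem\\ and the maximal attenuation of its modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The waveguide eigenvalue problem asks for the transversally decaying Bloch solutions of the scalar Helmholtz equation in a lossless planar medium that is periodic along a core and constant on either side of it. The eigenvalues $\gamma$ of interest belong to an unbounded half-strip. We determine how far into this half-strip they can reach. Suppose the width of the core and the exterior indices of refraction are fixed, and the index in the core lies between $\eta_1$ and $\eta_2$. Then the supremum of the attenuation $|\re\gamma|$ over all such waveguides is
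\[
\Big(\frac2\pi+o(1)\Big)\,\omega\sqrt{(\eta_2^2-\eta_1^2)\log\omega}
\]
as the frequency $\omega$ tends to infinity. The supremum is approached by waveguides made of two materials, whose geometry depends on $\omega$. For a fixed waveguide built from rectangles parallel to the axes, the attenuation is $o(\omega\sqrt{\log\omega})$. The upper bound follows from a maximum principle, with a comparison function that solves a nonlinear $\bar\partial$-equation. The lower bound follows from the construction of a graded Bragg lens around a wavefront dislocation.
\end{abstract}

\section{Introduction}

Let $v$ be a time-harmonic wave of frequency $\omega$ in a planar lossless medium, so that
\begin{equation}\label{eq:helm}
\Delta v+\kappa(x,z)^2v=0,\qquad \kappa=\omega\eta,\qquad (x,z)\in\RR^2 .
\end{equation}
The index of refraction $\eta\ge0$ is bounded and has period $1$ in $z$. It equals a constant $\eta_-$ for $x<x_-$ and a constant $\eta_+$ for $x>x_+$. We call $\Sigma:=\{x_-<x<x_+\}$ the core and denote its width by $L$. A mode is a nonzero weak solution of the form
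\[
v(x,z)=\hat v(x,z)e^{\gamma z},\qquad \hat v(x,z+1)=\hat v(x,z),\qquad \hat v\in H^1(\RR\times(0,1)).
\]
Following Jarlebring, Mele and Runborg \cite{JMR}, we refer to the problem of finding $(\gamma,\hat v)$ as the waveguide eigenvalue problem, and we consider eigenvalues in the half-strip
\[
\Omega:=\{\gamma\in\CC:\ \re\gamma<0,\ -2\pi<\im\gamma<0\}.
\]
The case $\re\gamma>0$ is obtained by reflecting $z$. The number $\tau:=|\re\gamma|$ is the \emph{attenuation} of the mode.

In \cite{JMR} the problem is reduced to the core by Dirichlet-to-Neumann (DtN) maps, and eigenvalues close to the imaginary axis are computed with an Arnoldi method. Such a computation gives no information about the unbounded remainder of $\Omega$. Simple examples do not indicate what to expect there. A guide with reflecting walls has modes with arbitrarily large attenuation, whereas an open guide that is independent of $z$ has no eigenvalue in $\Omega$ at all. This paper answers the following question. Given the materials, how large can the attenuation of a mode be?

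\begin{theorem}[Maximal attenuation]\label{thm:main}
Fix $L>0$, $\eta_\pm>0$ and $0<\eta_1<\eta_2$. Let $\tau_{\max}(\omega)$ be the supremum of $|\re\gamma|$ over all waveguides with $\eta_1\le\eta\le\eta_2$ in the core and all their eigenvalues $\gamma\in\Omega$. Then
\begin{equation}\label{eq:main}
\lim_{\omega\to\infty}\frac{\tau_{\max}(\omega)}{\omega\sqrt{\log\omega}}=\frac2\pi\sqrt{\eta_2^2-\eta_1^2}.
\end{equation}
The supremum is unchanged if each period of the core is required to consist of finitely many axis-parallel rectangles on which $\eta$ equals $\eta_1$ or $\eta_2$.
\end{theorem}

The theorem rests on two results:
\begin{itemize}
\item an upper bound (section~\ref{sec:upper}) that is valid at all frequencies and confines the eigenvalues in $\Omega$ to a rectangle, and which also shows that the attenuation is $o(\omega\sqrt{\log\omega})$ for any fixed waveguide built from axis-parallel rectangles;
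\item a construction (section~\ref{sec:lower}) of waveguides, depending on $\omega$, that attain the upper bound asymptotically.
\end{itemize}

Modes of this type have been computed with DtN maps in \cite{TB,JMR}. Abdrabou and Lu \cite{AL} call them complex modes, follow their bands numerically, and classify the endpoints of the bands. We know of no earlier determination of how large their attenuation can be. The standard way to exclude large complex quasimomenta goes back to Thomas \cite{Thomas}; see \cite{HR} for waveguides. It treats $\kappa^2$ as a perturbation of an operator whose inverse has size $1/\tau$. It therefore needs $\tau$ to dominate $\omega^2$, and it does not use that $\eta$ is real.

The closest results concern the Landis problem for $\Delta u+Vu=0$ in $\RR^2$ with $|V|\le1$. For complex $V$, a solution can decay like $\exp(-c\rho^{4/3})$ in the distance $\rho$ from the origin \cite{Meshkov}. For real $V$, Logunov, Malinnikova, Nadirashvili and Nazarov \cite{LMNN} proved that a nonzero solution cannot decay like $\exp(-C\rho\sqrt{\log\rho})$ with $C$ large. Kukavica and Xu \cite{KX} recently showed that this decay does occur with a small constant, and that the corresponding logarithm is also necessary in bounds for the order of vanishing. The square root of a logarithm is thus a known feature of real planar equations. These results hold up to unspecified constants, and they concern decay in all directions or at a point. A mode grows in one direction, and its transversal decay can be arbitrarily slow. What is new in \eqref{eq:main} is the law for waveguide modes, with the exact constant and its dependence on the contrast.

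We borrow from \cite[Theorem~5.1]{LMNN} the idea of maximizing a weighted complex gradient and recovering the solution by integration along a ray. In place of the quasiconformal maps of \cite{LMNN}, we use the similarity principle \cite{Vekua}, which was applied to the Landis problem in \cite{KSW}. The exact constant comes from letting the similarity factor depend on itself through a cutoff. The lower bound contains an edge dislocation of the kind described by Nye and Berry \cite{NB}.

We identify $(x,z)$ with $w=z+ix$, so that $\Delta=4\partial\bar\partial$ and $|\nabla u|=2|\partial u|$ for real $u$. Area measure is denoted by $dA$, and $\mean$ stands for the average over a set or over a period.

\section{Reformulation of the problem}\label{sec:reform}

\subsection{Removal of the exterior wavenumber}

Let $v$ be a mode with $\gamma\in\Omega$, and suppose $\kappa\le\kappa_*$ everywhere. In this section and in sections~\ref{sec:comp}--\ref{sec:max}, lengths are measured in units of $1/\tau$. We keep the symbols $x_\pm$ and $\Sigma$, and set
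\[
V:=\kappa^2/\tau^2,\qquad \varepsilon:=\kappa_*^2/\tau^2,\qquad D:=\tau L,\qquad R:=\max(1,D).
\]
Then $\Delta v+Vv=0$ with $0\le V\le\varepsilon$, and the core has width $D$. The enlarged core is $\Sigma':=\{x_--1<x<x_++1\}$, and the two components of $\Sigma'\setminus\Sigma$ are called the layers.

The following lemma replaces the mode by a real function that is harmonic outside $\Sigma'$. It is proved in Appendix~\ref{app:ext} by comparing the DtN maps of the Helmholtz and Laplace equations.

\begin{lemma}[Harmonic exterior]\label{lem:ext}
Suppose $\varepsilon\le1/4$. There is a real function $u\not\equiv0$, in $W^{2,p}_{\rm loc}(\RR^2)$ for all $p<\infty$, with the following properties.
\begin{itemize}
\item[(a)] $\Delta u+Vu=0$ in $\Sigma$, and $\Delta u=0$ outside $\Sigma'$.
\item[(b)] $|u|+|\nabla u|\le C_ue^{-z-\theta|x|}$ for some $C_u,\theta>0$ depending on the mode.
\item[(c)] Almost everywhere in the layer adjacent to $x_\pm$, with an absolute constant $C$,
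\[
|\Delta u(x,z)|\le C\varepsilon\Big(|\nabla u(x_\pm,z)|+\int_0^\infty(1+t)|\nabla u(x_\pm,z+t)|\,dt\Big).
\]
\end{itemize}
\end{lemma}

\subsection{The Cauchy transform on a strip}

For $a\in L^\infty(\CC)$ vanishing outside $\Sigma'$, and for $\rho\ge1$, define
\begin{align}
f(w)&:=-w+\frac1\pi\int a(y)\Big(\frac1{w-y}+\frac{1_{|y|>1}}{y}\Big)dA(y),\label{eq:f}\\
\zeta_\rho(w)&:=-1-\frac1\pi\int_{|y|>\rho}\frac{a(w+y)}{y^2}\,dA(y),\qquad \zeta:=\zeta_1 .\label{eq:zeta}
\end{align}
Both integrals converge absolutely. The number $\zeta_\rho(w)$ is the local complex wavenumber of $e^f$ at the scale $\rho$. We need the following standard estimates, whose proofs are recalled in Appendix~\ref{app:cauchy}.

\begin{lemma}[Estimates for the Cauchy transform]\label{lem:cauchy}
The functions $f$ and $\zeta$ are continuous, $f\in W^{1,p}_{\rm loc}$ for all $p<\infty$, and $\bar\partial f=a$. Moreover $f(w)+w=O(\log|w|)$ as $w\to\infty$. With $\|a\|=\|a\|_\infty$ and an absolute constant $C$,
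\begin{align}
|\zeta_\rho(w)+1|&\le C\|a\|\big(1+\log^+(R/\rho)\big),\label{eq:c1}\\
|\zeta(w+y)-\zeta(w)|&\le C\|a\|\log(2+|y|),\label{eq:c2}\\
|f(w+y)-f(w)-\zeta(w)y|&\le C\|a\|(1+|y|)\log(2+|y|),\label{eq:c3}\\
\int_{\rho<|y|<2\rho}\frac{|\zeta(w+y)-\zeta_{|y|}(w)|}{|y|^2}\,dA(y)&\le C\|a\|.\label{eq:c4}
\end{align}
\end{lemma}

\section{Derivation of the upper bound}\label{sec:upper}

\subsection{Statement and consequences}

We say that a function on $\Sigma$ is \emph{rectilinear with $N$ lines} if it is constant on each cell of a grid of axis-parallel lines, where the grid contains the lines $x=x_\pm$ and every disk of radius $L$ meets at most $N$ grid lines. A constant is rectilinear with two lines. A waveguide with finitely many axis-parallel rectangles per period, such as a lamellar grating, is rectilinear for some $N$.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\delta\in(0,1)$ and $N\ge2$ there is a constant $K_0=K_0(\delta,N)$ with the following property. Suppose $\kappa\le\kappa_*$ in $\RR^2$, $\kappa_0$ is rectilinear with $N$ lines, $0\le\kappa_0\le\kappa_*$, and $|\kappa^2-\kappa_0^2|\le d$ in $\Sigma$. Then every eigenvalue $\gamma\in\Omega$ with $\tau=|\re\gamma|\ge K_0\kappa_*$ satisfies
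\begin{equation}\label{eq:upper}
(1-\delta)\tau^2\le\Big(\frac{8d}{\pi^2}+\delta\kappa_*^2\Big)\log(2+\tau L).
\end{equation}
\end{theorem}

\begin{corollary}[Location of the eigenvalues]\label{cor:upper}\hfill
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, for every waveguide with $\kappa\le\kappa_*$, all eigenvalues in $\Omega$ satisfy $\tau^2\le C\kappa_*^2\log(2+\kappa_*L)$.
\item[(ii)] The upper limit of the quotient in \eqref{eq:main} is at most $\frac2\pi\sqrt{\eta_2^2-\eta_1^2}$.
\item[(iii)] For a fixed waveguide with rectilinear $\eta$, the eigenvalues in $\Omega$ satisfy $\tau=o(\omega\sqrt{\log\omega})$ uniformly as $\omega\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\kappa_0=0$, $d=\kappa_*^2$ and $\delta=1/2$. Then $X=\tau/\kappa_*$ satisfies $X\le K_0$ or $X^2\le C\log(2+\kappa_*L)+C\log(1+X)$, which gives (i). In the situations (ii) and (iii), it follows that $\log(2+\tau L)\le(1+o(1))\log\omega$. For (ii), take $\kappa_0^2=\omega^2(\eta_1^2+\eta_2^2)/2$ and $d=\omega^2(\eta_2^2-\eta_1^2)/2$. For (iii), take $\kappa_0=\kappa$ and $d=0$. In both cases $\delta$ is arbitrary.
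\end{proof}

The rest of this section proves Theorem~\ref{thm:upper}. The complex gradient $F:=\partial u$ satisfies $\bar\partial F=aF$ in the core, with $a=-Vu/(4F)$, so that $Fe^{-f}$ is formally holomorphic. This coefficient is unbounded near the zeros of $F$. We therefore use it only where $u$ resembles a plane wave with the wavenumber $\zeta$ of $e^f$. Such a wave satisfies
\begin{equation}\label{eq:plane}
U(y)=2\re\frac{F_*e^{\zeta y}}{\zeta},\qquad
\frac{U}{\partial U}=\frac{1+e^{-2i\vartheta}}{\zeta},\qquad \vartheta=\arg\frac{F_*}{\zeta}+\im(\zeta y).
\end{equation}
We show that if \eqref{eq:upper} fails, then $\re\zeta$ stays negative. This forces $u$ to resemble a plane wave wherever $|Fe^{-f}|$ is largest, and the maximum principle gives a contradiction.

\subsection{The comparison function}\label{sec:comp}

We use the units of section~\ref{sec:reform} and the function $u$ of Lemma~\ref{lem:ext}. Let $V_0:=\kappa_0^2/\tau^2$ in $\Sigma$ and $V_0:=0$ elsewhere. We write $d$ for $d/\tau^2$ and may assume $d\le\varepsilon$. Suppose that \eqref{eq:upper} fails, that is,
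\begin{equation}\label{eq:fail}
\Big(\frac{8d}{\pi^2}+\delta\varepsilon\Big)\log(2+D)<1-\delta .
\end{equation}
In particular $\varepsilon\log(2+D)\le1/\delta$. We must reach a contradiction when $\varepsilon$ is small in terms of $\delta$ and $N$.

Let $\ell\ge2$ be a large number, to be fixed in terms of $\delta$ and $N$, and let $A:=\ell^2$. The constants $C$, and those implied by $O(\cdot)$, depend only on $\delta$ and $N$. The symbol $o(1)$ denotes a quantity that tends to zero as $\varepsilon\to0$ for fixed $\delta,N,\ell$, uniformly in the waveguide and the mode.

Set $c:=\sqrt\delta/2$, and let $\Pi$ be the nearest-point projection onto the half-plane $\mathcal H:=\{\re\zeta\le-c\}$. For $w\in\CC$ and $\zeta\in\mathcal H$, we measure the deviation of $u$ from \eqref{eq:plane} by
\[
E(w,\zeta):=\inf_{\phi\in\RR}\ \sup_{|y|\le2A}\left|\frac{u}{F}(w+y)-\frac{1+e^{-2i(\phi+\im(\zeta y))}}{\zeta}\right| ,
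\]
with $E=\infty$ if $F$ has a zero in this disk. Define the cutoff
\begin{equation}\label{eq:chi}
\chi(w,\zeta):=\min\Big\{1,\ \sup_{w'\in\CC}\Big(2-A\,E(w',\zeta)-\frac{2|w-w'|}{A}\Big)_+\Big\}.
\end{equation}
Where it is finite, $E$ is Lipschitz in $\zeta$ with constant $CA$. Hence $\chi$ is Lipschitz in $w$ with constant $2/A$, and in $\zeta$ with constant $CA^2$. If $\chi(w,\zeta)>0$, then $E(w',\zeta)<2/A$ for some $w'$ with $|w-w'|<A$. In that case, on the disk of radius $A$ about $w$,
\begin{equation}\label{eq:ratio}
\Big|\frac uF-\frac{1+e^{-2i\vartheta}}{\zeta}\Big|\le\frac2A,\qquad \vartheta\text{ real and affine},\qquad |\nabla\vartheta|=|\zeta|\ge c .
\end{equation}
In particular $|u/F|\le C$ there. Now let
\[
H(w,\zeta):=\begin{cases}
-\dfrac14\Big(\chi\dfrac{Vu}{F}+(1-\chi)\dfrac{V_0}{\zeta}\Big),& w\in\Sigma,\\[2mm]
\dfrac{\Delta u}{4F},& w\in\Sigma'\setminus\Sigma,\ F\ne0,\ |\Delta u|\le\ell\varepsilon|F|,\\[2mm]
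0,&\text{otherwise},
\end{cases}
\]
where $\chi=\chi(w,\zeta)$ and the first term is omitted if $\chi=0$. The function $H$ is continuous in $\zeta$. It is bounded by $C\varepsilon$ in the core and by $\ell\varepsilon$ in the layers.

\begin{lemma}[Existence of the comparison function]\label{lem:fix}
There is a function $a\in L^\infty$, vanishing outside $\Sigma'$, such that $a(w)=H(w,\Pi\zeta(w))$ almost everywhere, with $\zeta$ given by \eqref{eq:zeta}.
\end{lemma}

\begin{proof}
The functions that vanish outside $\Sigma'$ and are bounded by $\sup|H|$ form a convex, weak-$*$ compact and metrizable set, which $a\mapsto H(\cdot,\Pi\zeta(\cdot))$ maps into itself. The kernel in \eqref{eq:zeta} is integrable over any strip. Weak-$*$ convergence of $a$ therefore implies pointwise convergence of $\zeta$, and hence bounded pointwise convergence of the images. The Schauder--Tychonoff theorem gives a fixed point.
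\end{proof}

From now on $f$ and $\zeta_\rho$ refer to this $a$. We have $\|a\|\le C\ell\varepsilon=o(1)$. By \eqref{eq:c1} and \eqref{eq:fail}, the core contributes at most $C\varepsilon(1+\log R)\le C$ to $\zeta_\rho$. The layers have width one and contribute $O(\ell\varepsilon)$. Thus, for small $\varepsilon$,
\begin{equation}\label{eq:zbound}
|\zeta_\rho(w)|\le C,\qquad w\in\CC,\quad \rho\ge1 .
\end{equation}

\subsection{Estimate of the local wavenumber}

The constant of Theorem~\ref{thm:main} arises in the next lemma.

\begin{lemma}[The wavenumber does not degenerate]\label{lem:wave}
If $\ell$ is large enough and $\varepsilon$ is then small enough, $\re\zeta(w)<-c$ for all $w\in\CC$.
\end{lemma}

\begin{proof}
Let $\hat\zeta:=\Pi\zeta$ and $b:=-4\hat\zeta a$. Then $|b|\le C\ell\varepsilon$ everywhere, and in the core
\[
b=\chi V\hat\zeta\,\frac uF+(1-\chi)V_0 .
\]

\emph{Step 1: averages over squares.} Tile the plane with squares of side $\ell$. Call a square regular if it lies in one cell of the grid inside $\Sigma$, or if it lies outside $\Sigma'$. We claim that for every regular square $Q$ and every $t\in\RR$,
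\begin{equation}\label{eq:cell}
\Big|\mean_Q\re\big(e^{-2it}(b-V_0)\big)\Big|\le d\,M(t)+\frac{C\varepsilon}{\ell},
\end{equation}
where
\[
M(t):=\mean_\vartheta\,2|\cos\vartheta\cos(\vartheta+2t)| .
\]
Outside $\Sigma'$ we have $b=V_0=0$, so let $Q\subset\Sigma$ have center $w_Q$, and set $\chi_Q:=\chi(w_Q,\hat\zeta(w_Q))$. By \eqref{eq:c2}, $\hat\zeta=\hat\zeta(w_Q)+o(1)$ on $Q$. The Lipschitz bounds for $\chi$ then give $\chi(w,\hat\zeta(w))=\chi_Q+O(1/\ell)$ on $Q$, for small $\varepsilon$.

If $\chi_Q=0$, it follows that $b-V_0=O(\varepsilon/\ell)$. If $\chi_Q>0$, then \eqref{eq:ratio} holds on $Q$ with the wavenumber $\hat\zeta(w_Q)$, and
\[
b-V_0=\chi_Q\big(V_0e^{-2i\vartheta}+(V-V_0)(1+e^{-2i\vartheta})\big)+O(\varepsilon/\ell).
\]
Here $V_0$ is constant, $|V-V_0|\le d$, and
\[
\re\big(e^{-2it}(1+e^{-2i\vartheta})\big)=2\cos\vartheta\cos(\vartheta+2t).
\]
Since $|\nabla\vartheta|\ge c$, the mean over $Q$ of a $\pi$-periodic function of $\vartheta$, bounded by $2$, differs from its mean over a period by $O(1/\ell)$. This proves \eqref{eq:cell}. The function $M$ is Lipschitz, and
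\begin{equation}\label{eq:M}
\mean_tM(t)=2\big(\mean|\cos|\big)^2=\frac8{\pi^2}.
\end{equation}

\emph{Step 2: integration over the scales.} Fix $w$ and write $\zeta_r=\zeta_r(w)$. By \eqref{eq:c1}, $\zeta_r=-1+o(1)$ for $r\ge R$. Let $\rho\in[1,R]$ be such that $\zeta_r\in\mathcal H$ for all $r\ge\rho$. We will show that $\re\zeta_\rho<-c$. Since $\zeta_r$ is continuous in $r$, this proves the lemma.

Let $\mathcal A:=\{\rho<|y|<R\}$. Differentiating \eqref{eq:zeta} with respect to the radius gives
\[
\zeta_\rho^2=\zeta_R^2-\frac2\pi\int_{\mathcal A}\zeta_{|y|}\,\frac{a(w+y)}{y^2}\,dA(y).
\]
The projection $\Pi$ is a contraction that fixes $\zeta_{|y|}$. By \eqref{eq:c4}, replacing $\zeta_{|y|}$ with $\hat\zeta(w+y)$ therefore causes an error of at most $C\|a\|^2(1+\log R)$. This is $o(1)$ by \eqref{eq:fail}. Hence
\begin{equation}\label{eq:z2}
\zeta_\rho^2=1+\frac1{2\pi}\int_{\mathcal A}\frac{b(w+y)}{y^2}\,dA(y)+o(1).
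\end{equation}
Write $y=re^{it}$ and $b=V_0+(b-V_0)$.

Consider first $V_0$. If $\mathcal A$ is nonempty, then $R=D$, and at most $N$ grid lines meet the disk $|y|<R$. Let $r_j$ be their distances from $w$. On the circle $|y|=r$, the function $V_0$ is constant on each of the four quarter circles between the axes, apart from arcs of total angle at most $C\sum_{r_j<r}r_j/r$. The integral of $\cos2t$ over each quarter circle vanishes. Thus
\[
\Big|\re\int_{\mathcal A}\frac{V_0(w+y)}{y^2}\,dA(y)\Big|\le C\varepsilon\sum_{j:\,r_j>0}\int_{r_j}^\infty\frac{r_j}{r^2}\,dr\le C\varepsilon .
\]

For $b-V_0$, we discard the squares that meet $\partial\mathcal A$, those within distance $\ell$ of $w$, and the irregular ones. Inside $\mathcal A$, these are covered by at most $N+2$ strips, two annuli and one disk, all of width $O(\ell)$. They contribute $O(\ell^2\varepsilon)=o(1)$.

On each remaining square, we replace $y^{-2}$ by its value at the center, apply \eqref{eq:cell}, and then replace the value of $(dM(t)+C\varepsilon/\ell)|y|^{-2}$ at the center by its mean. The two replacements cause a total error of at most $C\varepsilon\ell\int_{|y|>\ell}|y|^{-3}dA\le C\varepsilon$. By \eqref{eq:M} and \eqref{eq:z2},
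\[
\re(\zeta_\rho^2)\ge1-\Big(\frac{8d}{\pi^2}+\frac{C\varepsilon}{\ell}\Big)\log R-o(1).
\]
Take $\ell\ge C/\delta$. Then \eqref{eq:fail} gives $(\re\zeta_\rho)^2\ge\re(\zeta_\rho^2)\ge\delta-o(1)>c^2$. Since $\re\zeta_\rho\le-c$, the inequality is strict.
\end{proof}

\subsection{The maximum principle}\label{sec:max}

By Lemma~\ref{lem:wave}, $\Pi\zeta=\zeta$. To ensure that a maximum is attained, we introduce
\[
P:=\theta'\big(\re\sqrt{1+|x|+iz}-|x|\big),\qquad \theta':=\min(\theta/2,\varepsilon).
\]
This function is harmonic for $x\neq0$, even in $x$, and satisfies $\partial_xP(0^+,z)<0$. It is therefore superharmonic. Also $|\nabla P|\le2\varepsilon$ and $P\ge\theta'(|w|^{1/2}/2-|x|)$. Let
\[
\Psi:=\log|F|-\re f-P .
\]
By Lemmas~\ref{lem:ext}(b) and \ref{lem:cauchy}, $\Psi\to-\infty$ as $w\to\infty$, and $\Psi\not\equiv-\infty$. Hence $\Psi$ attains a finite maximum on a nonempty compact set $\mathcal M$. Set
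\[
B:=\exp(\max\Psi+\re f+P),
\]
so that $|F|\le B$, with equality exactly on $\mathcal M$.

Applying \eqref{eq:c3} in steps of length at most one, and using Lemma~\ref{lem:wave} and \eqref{eq:zbound}, we obtain for small $\varepsilon$
\[
B(w+t)\le2e^{-ct/2}B(w)\quad(t\ge0),\qquad B(w+y)\le CB(w)\quad(|y|\le1).
\]
Since $u\to0$ as $z\to+\infty$, we have $|u(w)|\le2\int_0^\infty|F(w+t)|\,dt$. Together with Lemma~\ref{lem:ext}(a) and (c), this gives
\begin{equation}\label{eq:barrier}
|u|\le CB,\qquad|\Delta u|\le C_1\varepsilon B ,
\end{equation}
where $C_1$ depends only on $\delta$ and $N$. We now fix $\ell$ such that Lemma~\ref{lem:wave} holds and $\ell\ge2C_1$.

\begin{lemma}[Plane wave at a maximum]\label{lem:liou}
If $\varepsilon$ is small enough, then $E(w_0,\zeta(w_0))<1/A$ for all $w_0\in\mathcal M$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples, indexed by $j$, with $\varepsilon_j\to0$ and maximum points $w_j$. By \eqref{eq:zbound}, we may assume that the wavenumbers at $w_j$ converge to some $\zeta_*\in\mathcal H$. By \eqref{eq:c3}, $B_j(w_j+y)/B_j(w_j)\to|e^{\zeta_*y}|$ locally uniformly.

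By \eqref{eq:barrier} and interior estimates, a subsequence of $u_j(w_j+y)/B_j(w_j)$ converges in $C^1_{\rm loc}$ to a harmonic function $U$. It satisfies
\[
|\partial U|\le|e^{\zeta_*y}|,\qquad|\partial U(0)|=1,\qquad|U|\le C|e^{\zeta_*y}| .
\]
By Liouville's theorem, $\partial U=F_*e^{\zeta_*y}$ with $|F_*|=1$. The last bound fixes the constant of integration, so $U$ is the plane wave \eqref{eq:plane}. Since $\partial U$ has no zeros, the deviations $E$ tend to zero, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $w_0\in\mathcal M$. Take $w'=w_0$ in \eqref{eq:chi}. By Lemma~\ref{lem:liou} and the continuity of $\zeta$, we have $\chi(w,\zeta(w))=1$ in a neighborhood of $w_0$. We may also assume $|F|\ge B/2$ there, so that $|\Delta u|\le\ell\varepsilon|F|$ by \eqref{eq:barrier}. The definition of $H$ then gives
\[
\bar\partial F=\tfrac14\Delta u=aF
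\]
almost everywhere in this neighborhood. This holds in the core, in the layers and outside $\Sigma'$. Hence $Fe^{-f}$ is holomorphic near $w_0$, and $\Psi$ is subharmonic there. Having an interior maximum, $\Psi$ is constant near $w_0$.

Thus $\mathcal M$ is open. It is also compact and nonempty, which is impossible. Therefore \eqref{eq:fail} cannot hold when $\varepsilon\le\varepsilon_0(\delta,N)$, and the theorem follows with $K_0=\varepsilon_0^{-1/2}$.
\end{proof}

\section{Construction of extremal waveguides}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $L,\eta_\pm,\eta_1,\eta_2$ as in Theorem~\ref{thm:main}, and let $\mu_0<4(\eta_2^2-\eta_1^2)/\pi^2$. For all sufficiently large $\omega$, there is a waveguide with $\eta_1\le\eta\le\eta_2$ in the core that has an eigenvalue $\gamma=-\tau-i\pi$ with $\tau^2\ge\mu_0\,\omega^2\log\omega$.
\end{theorem}

The model for the mode is $\re(e^{-\tau w}/\sin\pi w)$. This function is harmonic and decays as $x\to\pm\infty$, but it has one pole in each period. We surround each pole by a lens in which the local attenuation decreases to zero at the rate permitted by Lemma~\ref{lem:wave}. At the center of the lens, the pole can be replaced by a smooth dislocation.

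In sections~\ref{sec:corr}--\ref{sec:close}, lengths are measured in units of $1/\omega$. The equation is then $\Delta u+\eta^2u=0$, the period is $\omega$, and we place the core at $|x|<\omega L/2$. Let
\[
n_0^2:=(\eta_1^2+\eta_2^2)/2,\qquad d_0:=(\eta_2^2-\eta_1^2)/2 .
\]
The construction involves a large parameter $K$, and $\omega$ is assumed large in terms of $K$. All constants are independent of $K$ and $\omega$. Given a local wavenumber $k(w)\ge n_0$ and a positive function $m$, we write $g\prec m$ if $|\nabla^jg|\le C_j\,m\,k^j$ for all $j\ge0$.

\subsection{Correction of approximate solutions}\label{sec:corr}

A small residual cannot simply be divided by $u$ and absorbed in the index, because $u$ has zeros. It can be absorbed after a small change of $u$.

\begin{lemma}[Correction]\label{lem:corr}
Let $u,q,k$ be smooth real functions on an open set, with
\[
u\prec m,\qquad k\prec k,\qquad |\nabla u|^2+k^2u^2\ge C^{-1}k^2m^2,\qquad r:=\Delta u+qu\prec m/K .
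\]
Define
\[
h:=-\frac{r}{2(|\nabla u|^2+k^2u^2)},\qquad \tilde u:=u(1+hu).
\]
If $K$ is large, then $hu=O(1/K)$, and $\Delta\tilde u+\tilde q\tilde u=0$ with a smooth real $\tilde q=q+O(1/K)$. On any open set where $r=0$, we have $\tilde u=u$ and $\tilde q=q$.
\end{lemma}

\begin{proof}
We have $h\prec1/(Kk^2m)$ and $hu\prec1/(Kk^2)$. Using $r+2h|\nabla u|^2=-2hk^2u^2$, we find
\[
\Delta\tilde u+q\tilde u=u\,\big[\,hr+2\nabla u\cdot\nabla h-2hk^2u+\Delta(hu)\,\big].
\]
Each term in the bracket is $O(1/K)$. Let $\tilde q$ be $q$ minus the bracket divided by $1+hu$.
\end{proof}

\subsection{The lens}\label{sec:lens}

Fix $d\in(0,d_0)$ and a smooth, even, real function $\Theta$ with $|\Theta|\le1$ and $\Theta(\vartheta+\pi)=-\Theta(\vartheta)$. Define
\[
q_1(\vartheta,t):=-d\,\Theta(\vartheta)\Theta(\vartheta+2t),\qquad
W(t):=\mean_\vartheta\,q_1(\vartheta,t)(1+e^{-2i\vartheta}).
\]
The Fourier coefficient of $e^{2it}$ in $W$ is $-\mu$, where
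\[
\mu:=2d\,\big(\mean\Theta\cos\big)^2 .
\]
By taking $d$ close to $d_0$ and $\Theta$ close to $\operatorname{sign}\cos$, we can make $\mu$ arbitrarily close to $8d_0/\pi^2$. We assume $\mu>\max(\mu_0,0)$.

Write $w=\rho e^{it}$. We have $\bar\partial(\rho e^{ijt})=\frac{1-j}2e^{i(j+1)t}$, and $W+\mu e^{2it}$ contains no term $e^{2it}$. Hence there is a function $\Xi(w)$, homogeneous of degree one and smooth for $w\ne0$, such that
\begin{equation}\label{eq:Xi}
4\bar\partial\Xi=W(t)+\mu e^{2it}.
\end{equation}
There is also a smooth real function $Y(\vartheta,t)$, $2\pi$-periodic in both variables, such that
\begin{equation}\label{eq:Y}
Y_{\vartheta\vartheta}+Y=\re(We^{i\vartheta})-q_1\cos\vartheta .
\end{equation}
Indeed, by the definition of $W$, the right-hand side contains no terms $e^{\pm i\vartheta}$.

Let $\Lambda$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The radius of the lens is $\rho_1:=\omega\min(L,1)/8$. With $\xi:=\log\rho$ and $\xi_1:=\log\rho_1$, define $\nu$, $\sigma\ge0$ and $k>0$ by
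\begin{align*}
\nu(\xi)&:=\Lambda(K^{-3}\xi-2)\,\Lambda(K^{-3}(\xi_1-\xi)),\\
\sigma(\xi)^2&:=K^2\Lambda(K^{-3}\xi-1)^2+\mu\int_{-\infty}^\xi\nu,\qquad k^2:=\sigma^2+n_0^2 .
\end{align*}
These functions are smooth. For $\xi\le K^3$ we have $\sigma=0$. For $\rho\ge\rho_1$, the functions $\sigma$ and $k$ have constant values $\sigma_1$ and $k_1$, and
\begin{equation}\label{eq:sigma1}
\sigma_1^2=\mu\log\omega+O(K^3).
\end{equation}
The phase of the approximate solution is
\[
f:=-\sigma z-ikx+\frac\nu k\,\Xi .
\]
We claim that
\begin{equation}\label{eq:eik}
f_z^2+f_x^2=-n_0^2-\nu W(t)+O(1/K).
\end{equation}
Let a prime denote $d/d\xi$, and order the variables as $(z,x)$. The gradient of $f_0:=-\sigma z-ikx$ is
\[
\nabla f_0=-(\sigma,ik)-(\sigma'\cos t+ik'\sin t)(\cos t,\sin t).
\]
For $\xi\le2K^3$ we have $\nu=0$, $k=O(K)$ and $\sigma',k'=O(K^{-2})$, which gives \eqref{eq:eik}. For $\xi\ge2K^3$ we have
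\[
\sigma\ge K,\quad2\sigma\sigma'=\mu\nu,\quad k=\sigma+O(k^{-1}),\quad k'=\sigma'+O(k^{-3}),\quad\nu'=O(K^{-3}).
\]
Then $\nabla f_0\cdot\nabla f_0=-n_0^2+\mu\nu e^{2it}+O(K^{-2})$, and the term $\nu\Xi/k$ adds $-4\nu\bar\partial\Xi+O(K^{-2})$. So \eqref{eq:eik} follows from \eqref{eq:Xi}. In both ranges, $\nabla f=-(\sigma,ik)+O(1/K)$ and $\nabla^2f=O(1/\rho)$.

The approximate solution and the approximate squared index are
\begin{equation}\label{eq:uapp}
u:=\re(\alpha e^f)+\frac{\nu}{k^2}\,e^{\re f}\,Y(\vartheta,t),\qquad q:=n_0^2+\nu\,q_1(\vartheta,t),
\end{equation}
where $\vartheta:=\im f+\arg\alpha$. The amplitude is $\alpha=e^{-it}$, except near the center and outside the lens, where it is modified in section~\ref{sec:close}. We set $m:=e^{\re f}$.

Consider the region $K/2\le\rho\le\rho_1$ with $\alpha=e^{-it}$. There $k/\rho=O(1/K)$, so \eqref{eq:eik} gives
\[
(\Delta+n_0^2)\re(\alpha e^f)=-\nu m\re(We^{i\vartheta})+O(m/K).
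\]
On the support of $\nu$ we have $k\ge K$, $\nabla\re f=(-k,0)+O(1/k)$ and $\nabla\vartheta=(0,-k)+O(1/k)$. Therefore
\[
(\Delta+q)\Big(\frac\nu{k^2}\,mY\Big)=\nu m\,(Y+Y_{\vartheta\vartheta})+O(m/K).
\]
Adding these two relations and the term $\nu mq_1\cos\vartheta$, we see that the leading terms cancel by \eqref{eq:Y}. The remainders are $m$ times smooth functions of $\xi$, $t$ and $\vartheta$, all of whose derivatives in these variables are $O(1/K)$. Hence $\Delta u+qu\prec m/K$. Moreover $u\prec m$, $k\prec k$, and
\begin{equation}\label{eq:nondeg}
u=|\alpha|m\big(\cos\vartheta+O(1/K)\big),\qquad u_x=k|\alpha|m\big(\sin\vartheta+O(1/K)\big).
\end{equation}
Thus all hypotheses of Lemma~\ref{lem:corr} hold in this region.

\subsection{The center of the lens and the periodic extension}\label{sec:close}

For $\rho\le e^{K^3}$ we have $f=-in_0x$ and $q=n_0^2$. There, $\alpha e^f$ is an exact solution if $\Delta\alpha=2in_0\alpha_x$. One solution of this equation is
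\[
\alpha_0:=K^{-1}\big(z+K^{-2}n_0z^2-iK^{-2}x\big).
\]
Let $\tilde w:=z+iK^{-2}x$. For large $K$, the ellipse $|\tilde w|\le2K$ lies in $\rho<e^{K^3}$. For $K/2\le|\tilde w|\le2K$ we have
\[
\alpha_0=K^{-1}\overline{\tilde w}\,\big(1+O(1/K)\big),
\]
and $\tilde w$ lies in the same quadrant as $w$. Thus $\alpha_0e^{it}$ has a bounded single-valued logarithm there, with $j$th derivatives $O(K^{-j})$. We set $\alpha:=\alpha_0$ for $|\tilde w|\le K$, and
\[
\alpha:=e^{-it}\exp\Big(\big(1-\Lambda(|\tilde w|/K-1)\big)\log(\alpha_0e^{it})\Big),\qquad K\le|\tilde w|\le2K .
\]
Then \eqref{eq:uapp} is a smooth exact solution for $|\tilde w|\le K$. For $K/2\le|\tilde w|\le2K$ we have $|\alpha|\asymp1$ and $\nabla^j\alpha=O(K^{-j})$. The residual is therefore $\prec m/K$ there, and \eqref{eq:nondeg} holds.

Outside the lens, $f=-\sigma_1z-ik_1x$ and $q=n_0^2$. Let
\[
p_\pm:=-\sigma_1\pm i\pi/\omega,\qquad k_\pm:=\sqrt{p_\pm^2+n_0^2}=k_1+O(1/\omega),
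\]
with principal square roots. The function $\exp\big(p_\pm z-ix\sqrt{p_\pm^2+\eta_\pm^2}\big)$ solves the equation for $\pm x>\omega L/2$, and it decays exponentially as $x\to\pm\infty$. We continue it as a $C^1$ solution into a core of constant index $n_0$. After normalization, the result $v_\pm$ is given in the core by
\[
v_\pm=\alpha_\pm e^{-\sigma_1z-ik_1x}+R_\pm e^{p_\pm z+ik_\pm x},\qquad\alpha_\pm:=e^{\pm i\pi z/\omega-i(k_\pm-k_1)x}.
\]
The Fresnel formula gives $R_\pm=O(\sigma_1^{-2})$, which tends to zero as $\omega\to\infty$.

The function
\[
\alpha_*:=|\sin(\pi w/\omega)|/\sin(\pi w/\omega)
\]
changes sign under $z\mapsto z+\omega$. The quotient $e^{-it}/\alpha_*$ has winding number zero on $\rho_1\le\rho\le2\rho_1$. The quotient $\alpha_\pm/\alpha_*$ is periodic and has winding number zero on $\pm x\ge\omega L/4$. This is the point at which the dislocation is needed, since $\alpha_+$ and $\alpha_-$ wind in opposite directions.

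Interpolating the logarithms of these quotients to zero with cutoff functions of $w/\omega$, we obtain an amplitude $\alpha$ on the rest of the cell $|z|\le\omega/2$, $|x|\le\omega L/2$. It equals $e^{-it}$ near $\rho=\rho_1$, and it equals $\alpha_\pm$ for $\pm x\ge3\omega L/8$. It extends smoothly across $z=\pm\omega/2$ with $\alpha(w+\omega)=-\alpha(w)$. It satisfies $|\alpha|\asymp1$ and $\nabla^j\alpha=O(\omega^{-j})$.

Finally, we add to \eqref{eq:uapp} the real parts of the two reflected waves $R_\pm e^{p_\pm z+ik_\pm x}$. Each is multiplied by a smooth function of $x/\omega$ that vanishes for $\pm x\le3\omega L/8$ and equals one for $\pm x\ge7\omega L/16$. Outside the lens the residual is then $\prec k_1m/\omega$. For large $\omega$ it is therefore $\prec m/K$, and \eqref{eq:nondeg} still holds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Extend $q$ and $k$ periodically, and extend $u$ by the relation
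\[
u(w+\omega)=-e^{-\sigma_1\omega}u(w).
\]
The extension is smooth in the core. For $\pm x\ge7\omega L/16$ we have $u=\re v_\pm$, and we use this formula also outside the core.

Apply Lemma~\ref{lem:corr} in the core, with the ellipse $|\tilde w|\le K/2$ and its translates removed. The residual vanishes near the boundary of this set. We thus obtain a nonzero exact solution $\tilde u$ on $\RR^2$, with the same quasi-periodicity as $u$, that decays exponentially as $x\to\pm\infty$. The coefficient $\eta^2:=\tilde q$ is periodic, and
\[
|\eta^2-n_0^2|\le d+O(1/K)\le d_0
\]
in the core once $K$ is fixed large enough. In the original units, $\tilde u$ is a mode with $\gamma=-\omega\sigma_1-i\pi$. The theorem follows from \eqref{eq:sigma1} and $\mu>\mu_0$.
\end{proof}

\subsection{Waveguides made of two materials}

\begin{lemma}[Two materials]\label{lem:two}
Fix $\omega$, and let $\gamma_*\in\Omega$ be an eigenvalue of a waveguide with $\eta_1\le\eta\le\eta_2$ in the core. Every neighborhood of $\gamma_*$ contains an eigenvalue of a rectilinear waveguide with the same $x_\pm$ and $\eta_\pm$, whose index in the core takes only the values $\eta_1$ and $\eta_2$.
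\end{lemma}

\begin{proof}
Divide $S_0:=(x_-,x_+)\times(0,1)$ into small rectangles, and split each of them between the two materials so that the mean of $\eta^2$ is preserved. This gives indices $\eta_{(n)}$ with $\eta_{(n)}^2\to\eta^2$ weak-$*$.

We use the DtN formulation of \cite[section~2]{JMR}. Let $T(\gamma)$ be the operator, from the $z$-periodic functions in $H^1(S_0)$ to the antidual space, defined by the form
\[
\int_{S_0}\big(\nabla g\cdot\nabla\bar\varphi-2\gamma g_z\bar\varphi-(\gamma^2+\kappa^2)g\bar\varphi\big)\,dA-\sum_\pm\sum_{j\in\ZZ}s_{\pm,j}(\gamma)\,g_{\pm,j}\,\overline{\varphi_{\pm,j}} .
\]
Here $g_{\pm,j}$ and $\varphi_{\pm,j}$ are the Fourier coefficients of the traces on $x=x_\pm$. The number $s_{\pm,j}(\gamma)$ is the square root of $-(\gamma+2\pi ij)^2-\omega^2\eta_\pm^2$ with negative real part. The kernel of $T(\gamma)$ consists of the restrictions of the functions $\hat v$.

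The family $T$ is holomorphic in $\Omega$. Since $\re s_{\pm,j}<0$, it satisfies a G\aa rding inequality and is Fredholm of index zero. By Corollary~\ref{cor:upper}(i), it is invertible at some point of $\Omega$. Hence $T$ is invertible on the boundary of every sufficiently small disk about $\gamma_*$.

Since $H^1(S_0)$ embeds compactly in $L^2(S_0)$, the operators $T_n$ corresponding to $\eta_{(n)}$ converge to $T$ in norm, uniformly in $\gamma$. Suppose infinitely many $T_n$ were invertible throughout such a disk. Their inverses would be uniformly bounded on its boundary, and hence at $\gamma_*$ by the maximum principle. Then $T(\gamma_*)$ would be invertible, which is false.
\end{proof}

Theorem~\ref{thm:main} now follows from Corollary~\ref{cor:upper}(ii), Theorem~\ref{thm:lower} and Lemma~\ref{lem:two}.

\section{Concluding remarks and outlook}

We have determined the largest attenuation that a mode of a lossless planar waveguide can have at high frequency. It exceeds every fixed multiple of the wavenumber, however small the contrast is, but only by the square root of a logarithm. The factor $(2/\pi)^2$ in $\tau_{\max}^2$ is a product of two means of $|\cos|$, one over the phase of the wave and one over the directions around a dislocation. For computations, Corollary~\ref{cor:upper}(i) shows that the half-strip $\Omega$ can be replaced by a rectangle whose length is nearly linear in $\omega$.

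The results concern the differential equation \eqref{eq:helm}. We have not analyzed its discretizations, and we have not computed the constant $K_0$. The extremal waveguides have structure on the scale of the wavelength, and they change with $\omega$. For a fixed rectilinear waveguide we have proved $\tau=o(\omega\sqrt{\log\omega})$, and we do not know whether $\tau=O(\omega)$. At a corner that is not aligned with the axes, the integral in \eqref{eq:z2} can have a logarithmically large real part. It would be interesting to know whether a fixed grating with such corners has modes whose attenuation is of order $\omega\sqrt{\log\omega}$.

\appendix

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

By elliptic regularity, $v\in W^{2,p}_{\rm loc}$ for all $p<\infty$. We treat the right exterior and take $x_+=0$. The left exterior is handled in the same way.

Let $V=\lambda^2\le\varepsilon$ for $x>0$, and let $p_j:=(\gamma+2\pi ij)/\tau$. Then $\re p_j=-1$ and $\im p_j\ne0$. Separation of variables, as in \cite[Appendix~A]{JMR}, gives
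\[
v=\sum_{j\in\ZZ}c_je^{p_jz+s_jx},\qquad s_j^2=-(p_j^2+\lambda^2),\qquad\re s_j<0 .
\]
If $v$ vanished in the core, all $c_j$ on both sides would vanish. After multiplying $v$ by a constant, we may therefore assume $\re v\not\equiv0$ in $\Sigma$.

Define $s_j^0:=s_j(1+\lambda^2/p_j^2)^{-1/2}$ with the principal root, so that $(s_j^0)^2=-p_j^2$. For $0\le t\le\lambda^2$, the square of $s_j^0(1+t/p_j^2)^{1/2}$ is not real. The real part of this expression therefore keeps its sign, and so $\re s_j^0=-|\im p_j|$. Thus
\[
v_0:=\sum_jc_je^{p_jz+s_j^0x}
\]
is harmonic for $x>0$ and decays exponentially in $x$. The difference $v_0-v$ vanishes on $x=0$ and has Laplacian $\lambda^2v$. Hence $v_0$ is locally in $W^{2,p}$ up to the boundary.

Let $G(t):=\lambda J_1(\lambda t)$, where $J_1$ is the Bessel function. This kernel is familiar from exact radiation conditions \cite{Hagstrom}. Its Laplace transform gives
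\[
\int_0^\infty G(t)e^{p_jt}\,dt=1-(1+\lambda^2/p_j^2)^{-1/2}.
\]
Comparing Fourier coefficients, we find that the mismatch of the normal derivatives is
\[
g(z):=\partial_x(v-v_0)(0,z)=\int_0^\infty G(t)\,v_x(0,z+t)\,dt .
\]
Since $G(0)=0$,
\[
g''(z)=G'(0)v_x(0,z)+\int_0^\infty G''(t)\,v_x(0,z+t)\,dt .
\]
Here $|G(t)|\le\varepsilon t$, $|G'(0)|\le\varepsilon$ and $|G''|\le\varepsilon$.

Fix a smooth real function $\psi$ with $\psi(x)=x$ near $0$ and $\psi=0$ for $x\ge1$. For $x>0$, replace $v$ by $v_0+\psi(x)g(z)$. This function has the same value and the same normal derivative as $v$ on $x=0$, and its Laplacian is $\psi''g+\psi g''$. Do the same on the left, and let $u$ be the real part of the result.

Then $u\in W^{2,p}_{\rm loc}$ and (a) holds. Since $G$ is real, (c) follows from the formulas for $g$ and $g''$. Property (b) follows from the quasi-periodicity in $z$ and the exponential decay of $v_0$ in $x$. \qed

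\section{Proof of Lemma~\ref{lem:cauchy}}\label{app:cauchy}

We use the following properties of the Cauchy and Beurling transforms \cite[Chapter~4]{AIM}. The function \eqref{eq:f} is continuous and lies in $W^{1,p}_{\rm loc}$, with $\bar\partial f=a$. The function $\partial f+1$ is the Beurling transform of $a$, and its BMO seminorm is at most $C\|a\|$. The mean of $\partial f$ over the disk of radius $\rho$ about $w$ is $\zeta_\rho(w)$. The last statement holds because the Beurling transform of the indicator function of the disk $|y|<\rho$ equals $-\rho^2y^{-2}1_{|y|>\rho}$.

The continuity of $\zeta$ and the estimates \eqref{eq:c2} and \eqref{eq:c4} follow from the usual comparison of the means of a BMO function over disks. A strip of width $D+2\le3R$ meets the annulus $r<|y|<2r$ in a set of area at most $C\min(r^2,Rr)$. Summing over dyadic annuli gives \eqref{eq:c1}. Splitting \eqref{eq:f} at $|y|=2|w|$ and summing in the same way gives $f(w)+w=O(\log|w|)$.

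For \eqref{eq:c3}, write
\[
f(w+y)-f(w)=-y+\frac1\pi\int a(w+y')\Big(\frac1{y-y'}+\frac1{y'}\Big)dA(y').
\]
Let $\rho=2|y|+1$. The region $|y'|<\rho$ contributes $O(\|a\|\rho)$. For $|y'|>\rho$, the kernel equals $-y/y'^2+O(|y|^2/|y'|^3)$. Hence
\[
f(w+y)-f(w)=\zeta_\rho(w)y+O(\|a\|\rho).
\]
Finally, $|\zeta_\rho(w)-\zeta(w)|\le2\|a\|\log\rho$ by \eqref{eq:zeta}, which proves \eqref{eq:c3}. \qed

\end{document}
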